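\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\begin{center}
{\large\bf A Short Pathwise Convergence Proof for Two Stochastic\\
Optimization Algorithms with Fixed Point Constraints}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Iiduka's stochastic gradient and proximal point algorithms use a Halpern step
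to minimize an expected convex cost over the common fixed points of firmly
nonexpansive mappings in a Hilbert space. His main theorem says that, with
probability one, all weak cluster points of the iterates are solutions. This
paper gives one short proof for both algorithms. The recurrence hypothesis on
the samples makes every conditional expectation trivial after finitely many
steps. What remains is one induction and one telescoped inequality. The proof
covers the theorem under its stated hypotheses, with the return times of the
samples understood to be positive integers. The standing i.i.d.\ hypothesis
can be dropped if the return time is constant or the space is
finite-dimensional. A counterexample shows that it cannot be dropped in
general.

\medskip\hrule

\section{Introduction}\label{sec:1}

A constraint set that is hard to project onto can often be written as the
fixed point set of a mapping that is easy to evaluate. When there are many
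such mappings and many cost functions, it is natural to sample one of each per
iteration. Wang and Bertsekas \cite{WB} analyzed methods of this kind for
metric projections. Iiduka \cite{I} treated firmly nonexpansive mappings in a
Hilbert space by adding the anchoring step of Halpern \cite{Hal}. His main
result \cite[Theorem 3.1]{I} concerns a gradient algorithm and states that its
weak sequential cluster points are almost surely solutions. The companion
result \cite[Theorem 4.1]{I} states the same for a proximal point algorithm.

The closest deterministic result is the analysis of an incremental
Halpern-type proximal algorithm in \cite{I2}. Recent work on stochastic
Halpern methods addresses unconstrained minimization \cite{CF} and mini-batch
fixed point computation \cite{I3}. We know of no proof of the two theorems
other than the one in \cite{I}. That proof uses four lemmas per algorithm,
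carries conditional expectations throughout, and treats two sampling models
separately.

The first contribution of this paper is a single proof, in three short lemmas,
for both algorithms and both sampling models (Theorem \ref{thm:main}). The
main observation is that the recurrence hypothesis of \cite{I}, namely
$w_{n+m(n)}=w_n$ almost surely with $m(n)$ bounded, allows only finitely many
distinct random variables among the samples $w_n$. Probability therefore
leaves the argument at the outset, and the two sampling models become one.
Feasibility and optimality are then read off from the same inequality. No
bound on subgradients and no asymptotic estimate of $f(x_n)$ is needed.

The second contribution is to settle the scope of the theorem. It is stated in
\cite{I} under a standing hypothesis that the samples are independent and
identically distributed (i.i.d.), and that statement is case (a) of Theorem
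\ref{thm:main}. However, i.i.d.\ sampling and recurrence together force the
samples to be constant, and \cite{I} also applies the theorem to samples that
are not i.i.d. We therefore prove it without the i.i.d.\ hypothesis when
$m(n)$ is constant (case (b)) and when the space is finite-dimensional (case
(c)). In the one remaining case the assertion is false (Proposition
\ref{prop:l2}). It is also false if $m(n)$ may be zero, which the convention
$0\in\N$ of \cite{I} formally permits, or if the i.i.d.\ hypothesis is dropped
and $m(n)$ may be random (Proposition \ref{prop:R}). The rate estimates of
\cite{I} are not considered here.

Several ingredients are not new. Lemma \ref{lem:2} is a pathwise form of
\cite[Lemmas 3.1 and 4.1]{I}; it starts from the same recursion, which is
solved here by a shorter argument. The comparison of iterates one period apart
goes back at least to Bauschke \cite{Bau}, and estimates of such differences
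relative to a second step size appear in Maing\'e and Moudafi \cite{MM}.
Proposition \ref{prop:J}(iii) is the usual three-point inequality; see
\cite{BT}. The use of the distance to the solution set in case (c) follows
Ogura and Yamada \cite{OY}, Cabot \cite{Cab}, and Solodov \cite{Sol}. Only
textbook facts are used without proof.

Section \ref{sec:2} fixes the notation and the problem. Section \ref{sec:3}
states and proves the theorem. Section \ref{sec:4} contains the
counterexamples, on which the proof does not depend. Section \ref{sec:5}
summarizes the results.

\section{Preliminaries}\label{sec:2}

\subsection{Notation and definitions}

Throughout, $H$ is a separable real Hilbert space, $\N:=\{0,1,2,\dots\}$, and
$\wto$ denotes weak convergence. A {\em weak sequential cluster point} of a
sequence is the weak limit of a subsequence. A mapping $T\colon H\to H$ is
{\em nonexpansive} if it is $1$-Lipschitz, and {\em firmly nonexpansive} if
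\[
\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\qquad(x,y\in H).
\]
Its set of fixed points is $\Fix(T)$. For a continuous convex function
$h\colon H\to\mathbb{R}$ with subdifferential $\partial h$ and for
$\lambda>0$, the point $z=\Prox_{\lambda h}(x)$ is characterized by
$(x-z)/\lambda\in\partial h(z)$.

\subsection{Main problem and propositions}

\begin{prob}\label{prob:1}
Let $w$ be a random element of $\I:=\{1,\dots,I\}$. For each $i\in\I$, let
\begin{enumerate}
\item[{\rm(A1)}] $T^{(i)}\colon H\to H$ be firmly nonexpansive,
\item[{\rm(A2)}] $f^{(i)}\colon H\to\mathbb{R}$ be continuous and convex.
\end{enumerate}
Minimize $f(x):=\E[f^{(w)}(x)]$ over $X:=\bigcap_{i\in\I}\Fix(T^{(i)})$. The
solution set $X^\star$ is assumed to be nonempty.
\end{prob}

This is \cite[Problem 2.1]{I}, except that its i.i.d.\ hypothesis has been
moved to Theorem \ref{thm:main}(a). The facts in the next proposition can be
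found in \cite{BC}.

\begin{prop}\label{prop:std}
Let $T\colon H\to H$ be nonexpansive and $h\colon H\to\mathbb{R}$ continuous
and convex.
\begin{enumerate}
\item[{\rm(i)}] $\Fix(T)$ is closed and convex. If $u_n\wto u$ and
$u_n-Tu_n\to0$, then $u\in\Fix(T)$.
\item[{\rm(ii)}] $h$ is weakly lower semicontinuous. It has a continuous
affine minorant, so it is bounded below on bounded sets.
\item[{\rm(iii)}] $\Prox_{\lambda h}$ is nonexpansive for $\lambda>0$. If $h$
has an $L$-Lipschitz gradient, then $\Id-\lambda\nabla h$ is nonexpansive for
$0<\lambda\le2/L$, and
$h(z)\le h(x)+\langle\nabla h(x),z-x\rangle+\frac L2\|z-x\|^2$ for all
$x,z\in H$.
\end{enumerate}
\end{prop}

The proof uses only the following three properties of gradient and proximal
steps.

\begin{prop}\label{prop:J}
Let $h\colon H\to\mathbb{R}$ be continuous and convex. Either let
$J_\lambda:=\Prox_{\lambda h}$ and $\bar\lambda:=1$, or suppose that $h$ has
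an $L$-Lipschitz gradient, $L>0$, and let $J_\lambda:=\Id-\lambda\nabla h$ and
$\bar\lambda:=1/(2L)$. If $0<\mu\le\lambda\le\bar\lambda$, $x,p\in H$, and
$z:=J_\lambda x$, then
\begin{enumerate}
\item[{\rm(i)}] $J_\lambda$ is nonexpansive;
\item[{\rm(ii)}] $\|J_\mu x-z\|\le(1-\mu/\lambda)\|x-z\|$;
\item[{\rm(iii)}]
$\frac12\|x-z\|^2+2\lambda(h(z)-h(p))\le\|x-p\|^2-\|z-p\|^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) is in Proposition \ref{prop:std}(iii). Part (ii) is an equality for
the gradient step. For the proximal step, $(x-z)/\lambda\in\partial h(z)$
gives $z=J_\mu(z+(\mu/\lambda)(x-z))$, so (ii) follows from (i). For (iii),
note that
\[
\lambda(h(z)-h(p))\le\langle x-z,z-p\rangle+\tfrac14\|x-z\|^2 .
\]
For the proximal step this follows from the subgradient inequality at $z$. For
the gradient step, add $h(x)-h(p)\le\langle\nabla h(x),x-p\rangle$ to the
inequality in Proposition \ref{prop:std}(iii). Now substitute
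$2\langle x-z,z-p\rangle=\|x-p\|^2-\|z-p\|^2-\|x-z\|^2$.
\end{proof}

\section{Stochastic gradient and proximal point algorithms}\label{sec:3}

Given $x_0\in H$ and random indices $w_n\in\I$, both algorithms of \cite{I}
have the form
\begin{equation}\label{alg}
z_n:=J^{(w_n)}_{\lambda_n}x_n,\qquad y_n:=T^{(w_n)}z_n,\qquad
x_{n+1}:=\alpha_nx_0+(1-\alpha_n)y_n .
\end{equation}
{\em Algorithm 1} takes $J^{(i)}_\lambda:=\Id-\lambda\nabla f^{(i)}$ and
requires that
\begin{enumerate}
\item[(A3)] each $f^{(i)}$ be Fr\'echet differentiable with a Lipschitz
gradient.
\end{enumerate}
{\em Algorithm 2} takes $J^{(i)}_\lambda:=\Prox_{\lambda f^{(i)}}$. Since $\I$
is finite, Proposition \ref{prop:J} holds with one $\bar\lambda$ for all $i$.

\subsection{Assumptions for convergence analysis}

\begin{assum}\label{as:step}
The sequences $(\alpha_n)$ and $(\lambda_n)$ lie in $(0,1)$, are
nonincreasing, tend to $0$, and satisfy
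\begin{align*}
&{\rm(C1)}\ \ \textstyle\sum_n\alpha_n=\infty,
&&{\rm(C2)}\ \ 1/\lambda_{n+1}-1/\lambda_n=o(\alpha_{n+1}),\\
&{\rm(C3)}\ \ \alpha_n-\alpha_{n+1}=o(\alpha_{n+1}\lambda_{n+1}),
&&{\rm(C4)}\ \ \alpha_n=o(\lambda_n).
\end{align*}
\end{assum}

These are the first four conditions of \cite[Assumptions 3.1 and 4.1]{I}; the
others are not used. Add $j$ consecutive instances of (C2), and likewise of
(C3). By monotonicity, for each fixed $j$,
\begin{equation}\label{slow}
1-\frac{\lambda_{n+j}}{\lambda_n}
=\lambda_{n+j}\Bigl(\frac1{\lambda_{n+j}}-\frac1{\lambda_n}\Bigr)
=o(\alpha_n\lambda_n),\qquad
\alpha_n-\alpha_{n+j}=o(\alpha_n\lambda_n).
\end{equation}

Let $\F_n:=\sigma(x_0,w_0,\dots,w_{n-1})$. The iterates $x_0,\dots,x_n$ and
$y_0,\dots,y_{n-1}$ are $\F_n$-measurable, so this is the filtration used in
\cite{I}.

\begin{assum}\label{as:w}
Conditions {\rm(i)} and {\rm(ii)} below hold, and so does {\rm(iii)} or
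{\rm(iv)}. Each relation is meant almost surely, for all $n,t\in\N$, $i\in\I$,
and $x\in H$.
\begin{enumerate}
\item[{\rm(i)}] $w_{n+m(n)}=w_n$, where the $m(n)$ are positive integers with
$\limsup_n m(n)<\infty$.
\item[{\rm(ii)}]
$\beta\|x_n-T^{(i)}x_n\|^2\le\E[\|x_n-T^{(w_n)}x_n\|^2\mid\F_n]$, where
$\beta>0$ is a constant.
\item[{\rm(iii)}] $\E[f^{(w_n)}(x)\mid\F_n]=f(x)$.
\item[{\rm(iv)}]
$\frac1q\sum_{k=tq}^{(t+1)q-1}\E[f^{(w_k)}(x)\mid\F_{tq}]=f(x)$, where
$q\ge1$ is a fixed integer.
\end{enumerate}
\end{assum}

This is \cite[Assumption 3.2]{I}, without the requirement in (iv) that the
step sizes be constant on cycles. Condition (iii) is (iv) with $q=1$, so we
assume (iv) and put $m:=q\,m(0)$.

\begin{assum}\label{as:b}
With probability one, $\sup_n\|y_n\|<\infty$.
\end{assum}

\subsection{Convergence analysis}

\begin{thm}\label{thm:main}
Let $(x_n)$ be generated for Problem \ref{prob:1} by Algorithm 1 under
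{\rm(A1)--(A3)}, or by Algorithm 2 under {\rm(A1)} and {\rm(A2)}. Let
Assumptions \ref{as:step}--\ref{as:b} hold, together with one of the
following:
\begin{enumerate}
\item[{\rm(a)}] the $w_n$ are i.i.d.\ copies of $w$, as in
{\rm\cite[Problem 2.1(ii)]{I}};
\item[{\rm(b)}] $m(n)$ does not depend on $n$;
\item[{\rm(c)}] $H$ is finite-dimensional.
\end{enumerate}
Then, with probability one, all weak sequential cluster points of $(x_n)$ lie
in $X^\star$.
\end{thm}

The proof rests on three lemmas. The first removes the randomness.

\begin{lem}\label{lem:1}
There is $N\in\N$ such that, almost surely,
\begin{align}
\beta\|x_n-T^{(i)}x_n\|^2&\le\|x_n-T^{(w_n)}x_n\|^2
&&(n\ge N,\ i\in\I),\label{P1}\\
\textstyle\sum_{k=n}^{n+m-1}f^{(w_k)}&=mf
&&(n\ge N,\ n\in m\N).\label{P2}
\end{align}
In cases {\rm(a)} and {\rm(b)}, almost surely $w_{n+m}=w_n$ for all $n$.
\end{lem}

\begin{proof}
Identify random variables that agree almost surely, and let
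$M:=\sup_nm(n)<\infty$. By repeated use of Assumption \ref{as:w}(i), $w_n$
reappears among any $M$ consecutive later terms of the sequence. Hence the
sequence has at most $M$ distinct terms, and all of them occur before some
time $N$. Every $w_k$ is thus $\F_N$-measurable. The conditional expectations
in (ii) and (iv) can therefore be deleted when $n\ge N$ and $tq\ge N$. This
gives \eqref{P1}. It also gives \eqref{P2} on a countable dense subset of $H$,
and hence on $H$ by continuity.

The last claim is clear in case (b). In case (a), $w_0=w_{m(0)}$ is
independent of itself, so all $w_n$ equal one constant.
\end{proof}

From now on, fix a sample path on which the conclusions of Lemma \ref{lem:1}
hold and $(y_n)$ is bounded. Consider only $n\ge N$ with
$\lambda_n\le\bar\lambda$. The sequence $(x_n)$ is bounded by \eqref{alg}. So
is $\bar z_n:=J^{(w_n)}_{\bar\lambda}x_n$, by Proposition \ref{prop:J}(i), and
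so is $(z_n)$, since $\|z_n-\bar z_n\|\le\|x_n-\bar z_n\|$ by Proposition
\ref{prop:J}(ii).

The second lemma says that periodic sampling moves the iterate very little
over one period.

\begin{lem}\label{lem:2}
If $w_{n+m}=w_n$ for all $n$, then $d_n:=\|x_{n+m}-x_n\|=o(\lambda_n)$.
\end{lem}

\begin{proof}
By (A1) and Proposition \ref{prop:J}(i) and (ii),
$\|y_{n+m}-y_n\|\le d_n+(1-\lambda_{n+m}/\lambda_n)\|x_n-z_n\|$. Moreover,
\[
x_{n+m+1}-x_{n+1}
=(1-\alpha_n)(y_{n+m}-y_n)+(\alpha_n-\alpha_{n+m})(y_{n+m}-x_0).
\]
Fix $\epsilon>0$. By \eqref{slow} there is $n_0$ such that, for $n\ge n_0$,
\[
d_{n+1}\le(1-\alpha_n)d_n+\tfrac12\epsilon\alpha_n\lambda_n,\qquad
\lambda_{n+1}/\lambda_n\ge(\lambda_{n+1}/\lambda_n)^2\ge1-\tfrac12\alpha_n .
\]
Put $u_n:=\epsilon\lambda_n+K\lambda_n^2$ with $K:=d_{n_0}/\lambda_{n_0}^2$.
Then $d_{n_0}\le u_{n_0}$, and $d_n\le u_n$ implies
$d_{n+1}\le(1-\frac12\alpha_n)u_n\le u_{n+1}$. By induction,
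$\limsup_nd_n/\lambda_n\le\epsilon$.
\end{proof}

The third lemma says that progress towards a solution can stall only at a
solution. It does not use periodicity.

\begin{lem}\label{lem:3}
Let $n\to\infty$ through an infinite subset of $m\N$ along which
$x_n\wto\bar x$. Suppose that, along this subset, $p_n\to p$ with
$p_n,p\in X^\star$, and
\begin{equation}\label{stall}
\limsup_n\frac{\|x_n-p_n\|^2-\|x_{n+m}-p_n\|^2}{\lambda_n}\le0 .
\end{equation}
Then $\bar x\in X^\star$, and $x_{n+j}\wto\bar x$ for $j=0,\dots,m$.
\end{lem}

\begin{proof}
For $u\in X$, convexity of $\|\cdot\|^2$ and (A1) give
\[
\|x_{k+1}-u\|^2\le\alpha_k\|x_0-u\|^2+\|z_k-u\|^2-\|z_k-y_k\|^2 .
\]
Add Proposition \ref{prop:J}(iii) and write
$r_k:=\frac12\|x_k-z_k\|^2+\|z_k-y_k\|^2$ to obtain
\begin{equation}\label{energy}
r_k+2\lambda_k\bigl(f^{(w_k)}(z_k)-f^{(w_k)}(u)\bigr)
\le\|x_k-u\|^2-\|x_{k+1}-u\|^2+\alpha_k\|x_0-u\|^2 .
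\end{equation}
Take $u=p_n$, sum over $k=n,\dots,n+m-1$, and divide by $\lambda_n$. By
\eqref{stall} and (C4),
\begin{equation}\label{key}
\limsup_n\sum_{k=n}^{n+m-1}\Bigl[\frac{r_k}{\lambda_n}
+\frac{2\lambda_k}{\lambda_n}
\bigl(f^{(w_k)}(z_k)-f^{(w_k)}(p_n)\bigr)\Bigr]\le0 .
\end{equation}

The second term in the bracket is bounded below, by Proposition
\ref{prop:std}(ii) and $p_n\to p$. Hence $r_{n+j}\to0$ for $0\le j<m$. Since
also $x_{k+1}-y_k=\alpha_k(x_0-y_k)\to0$, induction on $j$ shows that
$z_{n+j}$, $y_{n+j}$, and $x_{n+j+1}$ converge weakly to $\bar x$ for these
$j$. Furthermore,
\begin{equation}\label{res}
\|x_k-T^{(w_k)}x_k\|\le\|x_k-y_k\|+\|z_k-x_k\|\to0
\qquad(k=n+j,\ 0\le j<m).
\end{equation}
So $\bar x\in X$ by \eqref{P1} and Proposition \ref{prop:std}(i).

Pass to a subsequence on which $(w_n,\dots,w_{n+m-1})$ is a fixed tuple
$(i_0,\dots,i_{m-1})$. Drop the terms $r_k/\lambda_n\ge0$ from \eqref{key},
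and note that $\lambda_k/\lambda_n\to1$ by \eqref{slow}. Weak lower
semicontinuity and \eqref{P2} give
\[
0\ge\sum_{j=0}^{m-1}\bigl(f^{(i_j)}(\bar x)-f^{(i_j)}(p)\bigr)
=m\bigl(f(\bar x)-f(p)\bigr).
\]
Thus $\bar x\in X^\star$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, cases {\rm(a)} and {\rm(b)}]
Let $x^*$ be a weak sequential cluster point. For some $j\in\{0,\dots,m-1\}$
we have $x_{n+j}\wto x^*$ along an infinite subset of $m\N$. Thin this subset
so that $x_n\wto\bar x$. For a fixed $p_n=p\in X^\star$, the numerator in
\eqref{stall} is $O(d_n)$, which is $o(\lambda_n)$ by Lemma \ref{lem:2}. Lemma
\ref{lem:3} gives $x^*=\bar x\in X^\star$.
\end{proof}

This establishes \cite[Theorems 3.1 and 4.1]{I}. The extension (c) uses
compactness in place of Lemma \ref{lem:2}.

\begin{proof}[Proof of Theorem \ref{thm:main}, case {\rm(c)}]
Let $p_n$ be the projection of $x_n$ onto the closed convex set $X^\star$, and
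let $D_n:=\|x_n-p_n\|^2$. Given $\epsilon>0$, there is $\delta>0$ such that
\begin{equation}\label{drift}
D_{n+m}\le\max\{\epsilon,\ D_n-\delta\lambda_n\}
\qquad\text{for all large }n\in m\N .
\end{equation}
Otherwise there is an infinite subset of $m\N$ along which $D_{n+m}>\epsilon$,
$\limsup_n(D_n-D_{n+m})/\lambda_n\le0$, and $x_n$ and $p_n$ converge. Since
$\|x_{n+m}-p_n\|^2\ge D_{n+m}$, condition \eqref{stall} holds. By Lemma
\ref{lem:3}, $x_{n+m}$ then converges to a point of $X^\star$, contradicting
$D_{n+m}>\epsilon$.

By (C1), (C4), and monotonicity, $\sum_t\lambda_{tm}=\infty$. So \eqref{drift}
forces $D_{tm}\le\epsilon$ for all large $t$, and hence $D_{tm}\to0$. Finally,
\eqref{energy} with $u=p_k$ gives $D_{k+1}\le D_k+O(\lambda_k)$. Therefore
$D_n\to0$.
\end{proof}

\begin{rem}
Suppose that $f=\frac1I\sum_if^{(i)}$ and that every block
$(w_{tI},\dots,w_{(t+1)I-1})$ is a permutation of $\I$. Then \eqref{P2} holds
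with $m=I$, and \eqref{res} gives $\bar x\in X$ without \eqref{P1}. Thus, with
no need for Assumption \ref{as:w}, the proof covers a fixed cyclic order in
any $H$, and arbitrary reshuffling, random or not, in finite dimensions.
\end{rem}

\section{Counterexamples}\label{sec:4}

The induction that follows \cite[(3.8)]{I} identifies $x_{n+m(n)}$ with
$x_{n+m(n-1)}$, and so treats $m(n)$ as constant. The next proposition shows
that no other argument can handle variable $m(n)$ in general. The step sizes
in this section also satisfy the conditions of \cite{I} that were omitted
above.

\begin{prop}\label{prop:l2}
Let $H=\ell^2$, $\alpha_n=(n+2)^{-1/2}$, and $\lambda_n=(n+2)^{-3/8}$. There
are an instance of Problem \ref{prob:1} and a deterministic sequence $(w_n)$
that satisfy {\rm(A1)--(A3)} and Assumptions \ref{as:step}--\ref{as:b}, and
for which both algorithms have a weak sequential cluster point outside $X$.
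\end{prop}

The gradient steps build up a component in a distant coordinate, where the
mappings are close to the identity. A change in the sampling pattern then
carries it to a fixed coordinate. Moving along an orthonormal sequence by slow
rotations is a device familiar from Hundal's example \cite{Hun}.

\begin{proof}
{\em The data.}
Let $(e_k)_{k\ge1}$ be the standard basis and $\theta_k:=2^{-k}\pi/2$ for
$k\ge0$. For $k\ge1$, let $R_k$ rotate the plane
$E_k:=\mathrm{span}\{e_k,e_{k+1}\}$ through $\theta_k$, oriented so that
$R_k^{2^k}e_{k+1}=e_k$. Define linear operators $U$ and $V$ by
\[
U:=(\cos\theta_k)R_k\text{ on }E_k\ (k\text{ odd}),\qquad
V:=(\cos\theta_k)R_k\text{ on }E_k\ (k\text{ even}),\qquad Ve_1:=0,
\]
and let $(T^{(1)},\dots,T^{(4)}):=(U,U^*,V,V^*)$. The operators
$\Id-(\cos\theta_k)R_k^{\pm1}$ multiply norms by $\sin\theta_k$, and
$2^{-k}\le\sin\theta_k\le\sin\theta_{k-1}\le\pi2^{-k}$. With
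$Q(x):=\sum_k4^{-k}\langle x,e_k\rangle^2$, each $T=T^{(i)}$ therefore
satisfies
\begin{equation}\label{Q}
\|Tx\|^2+\|x-Tx\|^2=\|x\|^2,\qquad Q(x)\le\|x-Tx\|^2\le\pi^2Q(x).
\end{equation}
This gives (A1), $X=\{0\}$, and Assumption \ref{as:w}(ii) with
$\beta=\pi^{-2}$. Let $b:=\sum_k2^{-k/2}e_k$, a unit vector, let
$f^{(i)}:=-\langle b,\cdot\rangle$ for all $i$, and let $x_0:=0$. Then (A2),
(A3), and Assumptions \ref{as:step} and \ref{as:w}(iii) hold, and both
algorithms read
\[
z_n=x_n+\lambda_nb,\qquad x_{n+1}=(1-\alpha_n)T^{(w_n)}z_n .
\]

{\em Boundedness for every $(w_n)$.}
Fix $n$ and put $c_k:=(1-\alpha_n)4^{-k}+\alpha_n\ge\max\{4^{-k},\alpha_n\}$.
Splitting the sum at $4^{-k}=\alpha_n$ gives
$\sum_k2^{-k}/c_k\le4\alpha_n^{-1/2}$. Since $\lambda_n^2=\alpha_n^{3/2}$,
Young's inequality with weight $c_k$ in the $k$th coordinate yields
\[
\|z_n\|^2-\|x_n\|^2\le2\lambda_n\langle b,z_n\rangle
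\le(1-\alpha_n)Q(z_n)+\alpha_n\|z_n\|^2+4\alpha_n .
\]
By \eqref{Q},
$(1-\alpha_n)\|y_n\|^2\le(1-\alpha_n)(\|z_n\|^2-Q(z_n))\le\|x_n\|^2+4\alpha_n$.
Hence $\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+4\alpha_n$. It follows that
$\|x_n\|\le2$ for all $n$ and that Assumption \ref{as:b} holds.

{\em The indices.}
Below, all constants implied by $O$ and $\asymp$ are absolute. The {\em basic
word} $(1,2,3,4)$ has product $S:=V^*VU^*U$, and
$Se_k=\cos^2\theta_{k-1}\cos^2\theta_k\,e_k$. Let $A_l:=US$ for odd $l$ and
$A_l:=VS$ for even $l$. These are the products of the words $(1,2,3,4,1)$ and
$(1,2,3,4,3)$. The operator $A_l$ has norm at most $1$, preserves $E_l$, and
differs there from $R_l$ by $O(4^{-l})$. Hence
$\|A_l^{2^l}e_{l+1}-e_l\|=O(2^{-l})$.

Fix $r\ge1$, to be chosen below. For $k>r$, the operator
$W_k:=A_r^{2^r}\cdots A_{k-1}^{2^{k-1}}$ is the product of a word of length at
most $5\cdot2^k$, and $\|W_ke_k-e_r\|=O(2^{-r})$. Since $\|W_k\|\le1$,
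\begin{equation}\label{W}
\|W_k^*e_r-e_k\|^2\le2-2\langle W_ke_k,e_r\rangle=O(2^{-r}).
\end{equation}
Let $(w_n)$ repeat the basic word, with one interruption for each $k>r$. At
the first time $s_k\ge2\cdot16^k$ at which a basic word has just been
completed, insert the word for $W_k$. It is completed at a time
$t_k<3\cdot16^k$. The sequence consists of words of length at most $5$ that
each contain all four indices, so Assumption \ref{as:w}(i) holds with
$m(n)\le9$.

{\em The cluster point.}
For $16^k\le n\le t_k$ we have $\alpha_n\asymp4^{-k}$ and
$\lambda_n\asymp2^{-3k/2}$. If a basic word starts at $n\in[16^k,s_k)$, then
\[
x_{n+4}=\rho_0Sx_n+\sum_{j=0}^3\rho_j\lambda_{n+j}B_jb,\qquad
\rho_j:=\prod_{l=j}^3(1-\alpha_{n+l}),\quad B_j:=T^{(4)}\cdots T^{(j+1)}.
\]
By \eqref{Q}, $\|B_j^*e_k-e_k\|\le4\pi2^{-k}$, so
$\langle B_jb,e_k\rangle=2^{-k/2}+O(2^{-k})$. For large $k$, the coordinate
$\xi_n:=\langle x_n,e_k\rangle$ thus obeys
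\[
\xi_{n+4}=(1-\delta_n)\xi_n+\eta_n,\qquad\delta_n\asymp4^{-k}\asymp\eta_n .
\]
Choose an absolute constant $c>0$ with $\eta_n\ge c\delta_n$. Then
$c-\xi_{n+4}\le(1-\delta_n)(c-\xi_n)$. This applies to at least $16^k/4-1$
consecutive words ending at $s_k$, and $|\xi_n|\le2$. Therefore
$\liminf_k\langle x_{s_k},e_k\rangle\ge c$.

Since $\|x_{n+1}-T^{(w_n)}x_n\|\le2\alpha_n+\lambda_n$ and
$t_k-s_k\le5\cdot2^k$, we have $\|x_{t_k}-W_kx_{s_k}\|=O(2^{-k/2})$. With
\eqref{W}, this gives
\[
\liminf_k\langle x_{t_k},e_r\rangle
=\liminf_k\langle x_{s_k},W_k^*e_r\rangle\ge c-O(2^{-r/2}).
\]
Choose $r$ so that the right side is positive. The bounded sequence
$(x_{t_k})$ then has a nonzero weak sequential cluster point.
\end{proof}

The last proposition explains why the $m(n)$ must be read as positive and
nonrandom. It relies on the familiar fact that long runs of equal samples
defeat very slowly decreasing step sizes.

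\begin{prop}\label{prop:R}
For Algorithm 1 and $H=\mathbb{R}$, Theorem \ref{thm:main}{\rm(a)} fails if
$m(n)=0$ is allowed, and Theorem \ref{thm:main}{\rm(c)} fails if $m(n)$ may
depend on the sample path.
\end{prop}

\begin{proof}
Let $T^{(1)}=T^{(2)}=\Id$, $f^{(1)}(x)=(x-1)^2/2$, $f^{(2)}(x)=(x+1)^2/2$, and
$x_0=1$, and let $w$ be uniform on $\{1,2\}$. Then $X^\star=\{0\}$, all
iterates lie in $[-1,1]$, and Assumption \ref{as:w}(ii) is trivial. Let
$(v_t)$ be i.i.d.\ copies of $w$, and let $\mu_t:=(\log(t+3))^{-1/2}$. The
sets $G_k:=\N\cap[k^2,k^2+\lfloor\log_2k\rfloor)$ are disjoint, and $v_t=1$
throughout $G_k$ with probability at least $1/k$. By the second
Borel--Cantelli lemma, this almost surely happens for infinitely many $k$.
Also $\sum_{t\in G_k}\mu_t\to\infty$. In both examples below
$\alpha_n:=\lambda_n^2$, and Assumption \ref{as:step} holds.

First take $w_n=v_n$ and $\lambda_n=\mu_n$. Then (i) holds with $m(n)=0$, and
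(iii) holds. If $v_n=1$, then $1-x_{n+1}=(1-\alpha_n)(1-\mu_n)(1-x_n)$. So $1$
is almost surely a cluster point.

Next take $(w_{3t},w_{3t+1},w_{3t+2})=(1,2,v_t)$ and
$\lambda_n=\mu_{\lfloor n/3\rfloor}$. Then (i) holds with random
$m(n)\in\{1,2,3\}$, and (iv) holds with $q=3$. If $v_t=1$, then
$x_{3t+3}-\frac13=(1-3\mu_t)(x_{3t}-\frac13)+O(\mu_t^2)$. For large $k$, a run
over $G_k$ thus ends within $2\prod_{t\in G_k}(1-3\mu_t)+O(\mu_{k^2})$ of
$\frac13$. So $\frac13$ is almost surely a cluster point.
\end{proof}

\section{Conclusion}\label{sec:5}

Under the recurrence hypothesis of \cite{I}, both algorithms can be analyzed
one sample path at a time. Periodic sampling moves the iterate by
$o(\lambda_n)$ per period, and one telescoped inequality shows that such slow
motion is possible only when the weak limit is a solution. This proves both
convergence theorems of \cite{I}, with positive return times, and extends them
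to periodic samples that need not be i.i.d. Variable return times can be
allowed in finite dimensions, but not in a general Hilbert space.

\end{document}
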